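# Mixing Time and Scaling Limit of Metropolis Path Sampling with a Probing Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmutoglu, Erdogan and Demir proposed to sample solution paths of a stochastic differential equation by running the Metropolis algorithm on their $N$ increments, with a probing term in the accept-reject rule. We ask what this chain does as the mesh is refined. When the noise coefficient depends on the state, we show that order $N^2$ steps are necessary and sufficient from a warm start. For a strictly monotone noise coefficient we also determine the limit of the chain on this time scale. It is an infinite-dimensional Markov process that moves all frequencies of the path at comparable rates, although the proposals are Brownian. Its mobility equals a path-dependent acceptance rate except along the gradient of the probing term. In that direction it is strictly smaller and is given by a homogenization formula. Geometric Brownian motion serves as an example.

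**Key words.** Markov chain Monte Carlo, stochastic differential equations, scaling limits, Dirichlet forms, homogenization

**AMS subject classifications.** 65C40, 60J22, 60J46, 65C30

## 1. Introduction

The cost of the random walk Metropolis algorithm in high dimension is commonly described by a scaling limit. For a product target in dimension $N$, the chain converges to a diffusion when time is accelerated by $N$ [16]. The theory has been extended to changes of measure from product laws [3], to infinite-dimensional limits [13, 10], and to targets with sparse dependence [18]. Spectral gaps of order $1/N$ are known for well-conditioned log-concave targets [1]. On path space, the existing limits concern measures with a density relative to a Gaussian measure, which for diffusions means additive noise.

Mahmutoglu, Erdogan and Demir [12] arrive at a different chain. They sample the input of a model so that its output has a prescribed density, dividing that density by a *probing term*, the output density under uniform input. In their application the input is the vector of increments of a path, the output is the driving noise, and the probing term is the product of the noise coefficients along the path. Their experiment uses geometric Brownian motion on a fixed mesh. This leaves a natural question: how many steps does the sampler need as the mesh is refined, and what process does it simulate?

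The difficulty is that a path with multiplicative noise cannot move unless its quadratic variation moves with it. Roberts and Stramer [17] identified a related obstruction in parameter estimation and avoided it by reparametrization. The closest results we know are those of Kamatani [7, 8], who found the time scale $N^2$ for scale mixtures of Gaussian vectors, and the limits for ridged densities in [4]. In those works the slow variable is finite-dimensional. Here it is a whole path, and it is coupled to an infinite-dimensional fast variable.

We prove matching bounds of order $N^2$ (Theorems 3.1 and 4.1) and identify the limit (Theorem 5.2). The lower bound is a short application of an inequality of Caracciolo, Pelissetto and Sokal [6]. The upper bound and the limit appear to be new. We use convergence of Dirichlet forms in the sense of Mosco [14], which Zanella, Bédard and Kendall [19] brought to MCMC. The decomposition of a closed form into a linear part and a gradient is modelled on Varadhan's nongradient method [9].

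We first analyze one step of the chain and show by an example why the usual time scale fails. We then prove the mixing bound and the limit theorem, and finally return to geometric Brownian motion.

## 2. Background

Consider the equation
$$dX_t=b(X_t)\,dt+a(X_t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le1,$$
with $a(x_0)>0$. Let $\nu$ be the law of $X$ on $C[0,1]$, and let $J$ be the component of $\{a>0\}$ containing $x_0$. We assume (A) throughout and add (B) in Section 5.

**(A)** $a,b\in C^3(\mathbb R)$, the derivatives $a',b'$ are bounded, the zeros of $a$ form a null set, and $b/a$ is bounded on $J$.

**(B)** On $J$, the derivative $a'$ has no zero, and $aa''/a'$, $a^2a'''$ and $ab''$ are bounded.

Both hold for geometric Brownian motion. They also hold for $a=2+\tanh$ with $b\in C_b^3$.

The Lamperti map $\Lambda(x)=\int_{x_0}^x dy/a(y)$ is a bijection from $J$ to $\mathbb R$. The process $U=\Lambda(X)$ solves $dU=m(U)dt+dW$, where $m\circ\Lambda=b/a-a'/2$. Under (A), $m$ is bounded and $\log a$ is a Lipschitz function of $\Lambda$. Under (B), $m'$ and $m''$ are bounded and $\log|aa'|$ is a Lipschitz function of $\Lambda$.

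We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Put $\epsilon=N^{-1/2}$ and $t_i=i/N$, and identify vectors with their linear interpolations. Constants $C$ may depend on $a,b,x_0$ and the step size $\ell$ below.

**Definition 2.1.** For $x=(x_1,\dots,x_N)$ let $a_i,a_i',b_i,b_i'$ be the values of $a,a',b,b'$ at $x_{i-1}$. Set
$$Z_i=\frac{x_i-x_{i-1}-\epsilon^2b_i}{\epsilon a_i},\qquad H(x)=\frac12\sum_{i=1}^N Z_i^2+\sum_{i=1}^N\log|a_i|,\qquad \pi_N\propto e^{-H}.$$
Fix $\ell>0$. The *path sampler* $P_N$ adds $\ell\xi_i/N$ to the $i$th increment, with independent standard Gaussian $\xi_i$. It accepts the resulting path $x^*$ with probability $\alpha_N=1\wedge e^{-\Delta_N}$, where $\Delta_N=H(x^*)-H(x)$.

The second sum in $H$ is the logarithm of the probing term. Under $\pi_N$ the $Z_i$ are independent standard Gaussians, and $x$ is the Euler scheme. This is the algorithm of [12, Section 5] with Gaussian proposals and without the arbitrarily large box imposed there on the increments.

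From now on $x\sim\pi_N$. The Dirichlet form of the chain, accelerated by $N^2$, is
$$\mathcal E_N(F)=N^2E[F(1-P_N)F]=\tfrac12E[\alpha_N(\Gamma_NF)^2],\qquad \Gamma_NF=N\big(F(x^*)-F(x)\big).$$

Let $W^N,\zeta^N,B^N,G^N$ be the partial sum processes of
$$\epsilon Z_i,\qquad \epsilon(1-Z_i^2)/\sqrt2,\qquad \epsilon\xi_i,\qquad \epsilon Z_i\xi_i .$$
Thus $x^*=x+\ell\epsilon B^N$. By Donsker's theorem these processes converge to four independent Brownian motions. We use the following consequences of [11, Theorems 2.2 and 5.4]. Sums of predictable integrands against these walks converge to Itô integrals when the integrands converge jointly with the walks. Euler schemes with Lipschitz coefficients converge, jointly with the walks, to the corresponding solutions. In particular,
$$S_N(x,x^*):=(x,\zeta^N,B^N,G^N)\Rightarrow S:=(X,\zeta,B,G).$$

**Definition 2.2.** For $f\in L^2[0,1]$ write $\zeta(f)=\int f\,d\zeta$, and let $\zeta+f$ denote the path $\zeta+\int_0^\cdot f$. The same conventions apply to $G$. Put
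$$c=\frac{\ell}{a(X)},\qquad v=\sqrt2\,c\,a'(X)B,\qquad D=G+\frac c2,$$
$$\Delta=D(c)+\zeta(v)+\tfrac12\|v\|^2,\qquad \alpha=1\wedge e^{-\Delta}.$$
Finally, let $I=\int_0^1a(X_t)^{-2}dt$ and $I_N=N^{-1}\sum a_i^{-2}$.

Call an event *negligible* if its probability is $O(N^{-p})$ for every $p$. Outside a negligible event, $\max_i(|Z_i|+|\xi_i|)\le\log N$ and $\sum Z_i^2\le2N$. Uniformly in $y\in J$ we have $\Lambda(y+a(y)s)=\Lambda(y)+s+O(s^2)$ for small $s$. Hence, outside that event, $x$ stays in $J$ and $\max_i|\Lambda(x_i)|\le C+\|W^N\|_\infty$. It follows that there
$$\max_i|a_i|^{-1}\le C\exp(C\|W^N\|_\infty).\tag{2.1}$$
The right side is bounded in every $L^p$.

**Lemma 2.3.** (i) *Jointly with $S_N(x,x^*)\Rightarrow S$, we have*
$$\Delta_N\Rightarrow\Delta,\qquad S_N(x^*,x)\Rightarrow(X,\zeta+v,-B,-G-c).$$

(ii) *If the functions $F_N$ are uniformly bounded, then for every $R$,*
$$E\big[|\Gamma_NF_N|^{3/2};\ I_N\le R,\ \|B^N\|_\infty\le1\big]\le C_R\,\mathcal E_N(F_N)^{3/4}+o(1).$$

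*Proof.* Define the predictable coefficients
$$c_i=\frac\ell{a_i},\qquad \beta_i=\frac{a(x^*_{i-1})-a_i}{\epsilon a_i},\qquad d_i=\frac{b(x^*_{i-1})-b_i}{\epsilon a_i}.$$
They satisfy $|\beta_i|+|d_i|\le C|c_iB^N_{i-1}|$, and $(c_i,\sqrt2\beta_i)$ converges as a process to $(c,v)$. By (2.1), all three are at most $N^{1/100}$ in absolute value outside a negligible event. In martingale estimates we truncate them at this level.

Outside a negligible event,
$$Z_i^*=\frac{Z_i+\epsilon c_i\xi_i-\epsilon^2d_i}{1+\epsilon\beta_i}
=Z_i+\epsilon(c_i\xi_i-\beta_iZ_i)+\epsilon^2(\beta_i^2Z_i-\beta_ic_i\xi_i-d_i)+O(N^{-7/5}).\tag{2.2}$$
Insert this into $\Delta_N=\sum[\frac12(Z_i^{*2}-Z_i^2)+\log(1+\epsilon\beta_i)]$. The coefficient of $\epsilon^2$ in the $i$th term has conditional mean $c_i^2/2+\beta_i^2$. Therefore $\Delta_N=L_N+V_N/2+r_N$, where
$$L_N=\epsilon\sum\big[c_iZ_i\xi_i+\beta_i(1-Z_i^2)\big],\qquad V_N=\epsilon^2\sum(c_i^2+2\beta_i^2).$$
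The remainder $r_N$ is $O(N^{-1/3})$ plus $\epsilon^2$ times a sum of $N$ martingale differences, each of size $O(N^{1/50})$ in every $L^p$. By Burkholder's inequality, $|r_N|\le N^{-1/4}$ outside a negligible event. This gives $\Delta_N\Rightarrow\Delta$.

By (2.2), the partial sums of $\epsilon(Z_i^2-Z_i^{*2})/\sqrt2$ and of $\epsilon(Z_i^*-Z_i)\xi_i$ converge to $\int_0^\cdot v$ and $\int_0^\cdot c$. This proves (i).

For small $s,t$ we have $E\exp(sZ_1\xi_1+t(1-Z_1^2))\le\exp(C(s^2+t^2))$. Hence $E\exp(3L_N-C V_N)\le1$ for a suitable $C$. On the event in (ii) we have $V_N\le CR$. So the integral of $\alpha_N^{-3}$ over that event, with a negligible event removed, is bounded. Apply Hölder's inequality to
$$|\Gamma_NF_N|^{3/2}=\big(\alpha_N(\Gamma_NF_N)^2\big)^{3/4}\alpha_N^{-3/4}.$$
The negligible event contributes $o(1)$ because $\Gamma_NF_N=O(N)$. ∎

## 3. An Illustrative Example

By Lemma 2.3 the acceptance probability has a positive limit, and an accepted step moves the path by order $N^{-1/2}$. This suggests that $N$ steps suffice.

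Geometric Brownian motion shows that they do not. For $a(x)=\sigma x$, the variable $H/N$ converges to a constant plus $\sigma\int_0^1W_t\,dt$. The probing term thus makes $H$ fluctuate by order $N$, while a Metropolis step changes it by order one. The same argument applies in general.

**Theorem 3.1.** *Suppose $a$ is not constant on $J$. There are $K,\delta>0$ and initial laws $\mu_N\le K\pi_N$ with the following property. For Metropolis kernels $P_N$ with target $\pi_N$ and arbitrary symmetric proposals, and for any $n=o(N^2)$,*
$$\liminf_{N\to\infty}\|\mu_NP_N^n-\pi_N\|_{TV}\ge\delta.$$

*Proof.* Let $x^{(n)}$ be the stationary chain. As in [6], reversibility gives
$$E\big(H(x^{(1)})-H(x^{(0)})\big)^2=2E[\Delta_N^2e^{-\Delta_N};\Delta_N>0]\le8/e^2.$$
Put $\varphi=\arctan(H/N)$. Since $1-s^n\le n(1-s)$ on $[-1,1]$, the spectral theorem yields
$$E\big(\varphi(x^{(n)})-\varphi(x^{(0)})\big)^2\le\frac{8n}{e^2N^2}\to0.$$

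Now $H/N\Rightarrow\frac12+\int_0^1\log a(X_t)dt$. This limit is not constant, because the law of $U$ is equivalent to Wiener measure. Choose a continuity point $r$ at which its distribution function has a value $p\in(0,1)$. Let $\mu_N$ be $\pi_N$ conditioned on $\{H\le rN\}$. After $n$ steps this set has probability tending to one, whereas its $\pi_N$-probability tends to $p$. ∎

Lemma 2.3 also explains the mechanism. The process $\zeta^N$ measures the mismatch between the realized quadratic variation and the one required by $a(x)$. Each accepted move shifts it by $v$, which is of order one. Since $\zeta^N$ stays tight, successive moves must nearly cancel. What accumulates is the change in quadratic variation, which is of order $1/N$ per step.

## 4. A Matching Upper Bound

**Theorem 4.1.** *Let $P_N$ be the path sampler with any fixed $\ell>0$. If $\mu_N\le K\pi_N$ for a fixed $K$ and $n/N^2\to\infty$, then $\|\mu_NP_N^n-\pi_N\|_{TV}\to0$.*

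The proof uses a smoothing operation that will be needed again in Section 5. Let $w_N=(1-\|B^N\|_\infty)_+$, whose mean $\bar w_N$ has a positive limit $\bar w$. For bounded $F$ put
$$\tilde F(x)=E_\xi[w_NF(x^*)]/\bar w_N,$$
where $E_\xi$ integrates over $\xi$ only. This function is $C^1$.

Let $Y$ be a path with $Y_0=0$ and increment vector $y$. Moving $x$ by $Y$ has the same effect on $x^*$ as moving $\xi$ by $Ny/\ell$. Integration by parts in $\xi$ therefore gives
$$\partial_Y\tilde F=\frac1{\ell\bar w_N}E_\xi\big[\Gamma_NF\,(w_N\,y\cdot\xi-y\cdot\nabla_\xi w_N)\big].\tag{4.1}$$
The integrand vanishes unless $\|B^N\|_\infty\le1$, and $|y\cdot\nabla_\xi w_N|\le\epsilon\|Y\|_\infty\le|y|$.

Suppose that $F_N$ and $\mathcal E_N(F_N)$ are uniformly bounded. Since $1/\alpha_N$ is tight, so is $\Gamma_NF_N$. Consequently
$$\tilde F_N-F_N\to0\quad\text{in every }L^p(\pi_N),\ p<\infty.\tag{4.2}$$

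We also regard $x$ as a function of $Z$. We have $\partial x_j/\partial Z_j=\epsilon a_j$, and for $i>j$,
$$\frac{\partial x_i}{\partial Z_j}=(1+\epsilon a_i'Z_i+\epsilon^2b_i')\frac{\partial x_{i-1}}{\partial Z_j}.$$
These derivatives are $O(\epsilon)$ in every $L^p$. The Jacobian matrix $\mathsf J$ of the increments with respect to $Z$ thus has diagonal entries $O(\epsilon)$ and other entries $O(\epsilon^2)$ in every $L^p$. Its Hilbert–Schmidt norm is therefore bounded in every $L^p$. Moreover,
$$\limsup_N E\big[|\nabla_ZI_N|^2;\ I_N\le R\big]\le C,\tag{4.3}$$
with $C$ independent of $R$. To see this, use $|\nabla_ZI_N|\le C\max_i|a_i|^{-3}N^{-1}\sum|\nabla_Zx_i|$ together with (2.1). On the negligible exceptional event use $a_i^{-2}\le RN$.

*Proof of Theorem 4.1.* The operator $P_N$ is nonnegative (compare [2]). Indeed, $\pi_N(x)\wedge\pi_N(x^*)$ and the Gaussian proposal density are positive definite kernels, and so is their product. The density $F_N=P_N^n(d\mu_N/d\pi_N)$ thus satisfies $0\le F_N\le K$ and
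$$\mathcal E_N(F_N)\le K^2N^2\max_{0\le s\le1}s^{2n}(1-s)\to0.$$

Take a smooth cutoff $\varrho$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$, and put $\Psi_N=\varrho(I_N/R)\tilde F_N$. By (4.1) and Hölder's inequality,
$$|\nabla_Z\tilde F_N|\le C\|\mathsf J\|_{HS}\,E_\xi\big[|\Gamma_NF_N|^{3/2};\|B^N\|_\infty\le1\big]^{2/3}.$$
Lemma 2.3(ii) and (4.3) now give $\limsup E|\nabla_Z\Psi_N|\le CK/R$.

The Gaussian inequality $E|\Psi-E\Psi|\le\sqrt{\pi/2}\,E|\nabla_Z\Psi|$ of [15], together with (4.2), yields
$$\limsup_N E|F_N-1|\le CK\big(R^{-1}+\Pr(I\ge R)\big).$$
Let $R\to\infty$. ∎

## 5. The Scaling Limit

We now assume (B) as well. Let $\mathcal C$ consist of the functions
$$F=\Phi\big(\langle f_1,a(X)^2\rangle,\dots,\langle f_r,a(X)^2\rangle\big),$$
where the $f_j$ are step functions and $\Phi\in C^1_b$. Since $a$ is injective on $J$, the class $\mathcal C$ is dense in $L^2(\nu)$. We write
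$$\nabla F=2a(X)\sum_j\partial_j\Phi\,f_j$$
for the $L^2[0,1]$ gradient with respect to the *volatility path* $a(X)$. Expectation conditional on $X$ is denoted by $E_X$.

**Definition 5.1.** The *mobility* at $X$ is
$$M_X(g)=\inf_\chi E_X\Big[\alpha\big(D(g)+\chi(\zeta+v)-\chi(\zeta)\big)^2\Big],\qquad g\in L^2[0,1],$$
where $\chi$ ranges over bounded measurable functions.

Unbounded $\chi$ give nothing smaller, by truncation and dominated convergence. Since $\alpha\le1$, $\alpha\le e^{-\Delta}$, and $\zeta+v$ is a Brownian motion under the weight $e^{-\Delta}$, we also have
$$E_X\big[\alpha(\chi(\zeta+v)-\chi(\zeta))^2\big]\le4E\chi(\zeta)^2.\tag{5.1}$$
The infimum may therefore be taken over a fixed countable family.

**Theorem 5.2.** *The form*
$$\mathcal E(F)=\frac{\ell^2}2E\,M_X(\nabla F),\qquad F\in\mathcal C,$$
*is closable in $L^2(\nu)$. Its closure generates a symmetric Markov semigroup $T_\tau$. Let $x^{(n)}$ be the stationary path sampler. Then the finite-dimensional distributions of the $C[0,1]$-valued process $(x^{(\lfloor N^2\tau\rfloor)})_{\tau\ge0}$ converge to those of the stationary Markov process with semigroup $T_\tau$.*

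We begin by describing the mobility. Write $g=g^\parallel+g^\perp$, where $g^\parallel$ is the projection on $1/a(X)$. This direction is the gradient of $\int\log a(X_t)dt$, the limit of the normalized logarithm of the probing term.

**Lemma 5.3.** *We have*
$$M_X(g)=A_X\|g^\perp\|^2+\kappa_X\|g^\parallel\|^2,\qquad C^{-1}e^{-CI}\le\kappa_X<A_X\le1,$$
*where $A_X=E_X\alpha=E_X\operatorname{erfc}(s/\sqrt8)$ and $s^2=\|c\|^2+\|v\|^2$.*

*Proof.* Given $X$, the variable $D(g^\perp)=G(g^\perp)$ is centred and independent of $(\zeta,B,D(c))$. This gives the decomposition, with $\kappa_X=M_X(\hat c)$ and $\hat c=c/\|c\|$.

Given also $B$, the variable $\Delta$ is $N(s^2/2,s^2)$, which gives the formula for $A_X$. Furthermore, $D(\hat c)$ is $\|c\|\Delta/s^2$ plus an independent centred Gaussian of variance $1-\|c\|^2/s^2$. Under the weight $\alpha$, the density of $\Delta$ is proportional to $\exp(-|y|/2-y^2/2s^2)$, whose second moment is less than $s^2$. The choice $\chi=0$ thus gives $\kappa_X<A_X$.

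Finally, put $T=\Delta-D(c)$, so that $\alpha\ge(1\wedge e^{-D(c)})e^{-|T|}$. Conditioning on $(\zeta,B)$ gives
$$\kappa_X\ge E_X[e^{-|T|}]\ \inf_{y\in\mathbb R}E_X\big[(1\wedge e^{-D(c)})(G(\hat c)+y)^2\big].\tag{5.2}$$
The event $\{|G(\hat c)+y|\ge\frac12,\ G(\hat c)\le1\}$ has probability at least $0.4$. Also $\|c\|^2=\ell^2I$ and $E_X|T|\le C(1+I)$. Jensen's inequality completes the proof. ∎

Next we identify the domain of the form. For $k\in C^1[0,1]$ with $k(0)=0$, let $\partial_k$ be the derivative along $U\mapsto U+sk$, and put
$$\delta_k=\int_0^1(\dot k-m'(U)k)\,dW.$$
A *test function* is $\theta=\varrho(I)\psi(X)$, where $\varrho\in C_c^1[0,\infty)$ and $\psi$ is a bounded $C^1$ function on $C[0,1]$ with bounded derivative.

We say that $F\in L^2(\nu)$ has *weak gradient* $\nabla F$ if $E[\|\nabla F\|^2;I\le R]<\infty$ for every $R$ and, for all $\theta$ and $k$,
$$E\big[\theta\,\langle\nabla F,k\,aa'(X)\rangle\big]=E\big[F(\theta\delta_k-\partial_k\theta)\big].\tag{5.3}$$

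The law of $U$ is $e^\phi\mathbb W$, where $\mathbb W$ is Wiener measure and
$$\phi=\int_0^{U_1}m(u)\,du-\frac12\int_0^1(m^2+m')(U_t)\,dt.$$
The function $\phi$ is $C^1$ and Lipschitz on $C[0,1]$, and $\delta_k+\partial_k\phi=\int\dot k\,dU$. Gaussian integration by parts therefore gives (5.3) for $F\in\mathcal C$. Weak gradients are unique because $aa'\ne0$. By Lemma 5.3, (5.3) survives limits in the form norm, so $\mathcal E$ is closable. The chain rule shows that its closure is Markovian.

**Lemma 5.4.** *Let $F$ be bounded, with a weak gradient satisfying $EM_X(\nabla F)<\infty$. Then $F$ lies in the domain of the closure, and $\mathcal E(F)=\frac{\ell^2}2EM_X(\nabla F)$.*

*Proof.* With the cutoff of Section 4, the function $\varrho(I/R)F$ has weak gradient
$$\varrho(I/R)\nabla F-2R^{-1}\varrho'(I/R)\,F\,a(X)^{-3}.$$
It tends to $F$ in the form norm as $R\to\infty$. We may thus assume that $F$ and $\nabla F$ vanish for large $I$, and drop $\varrho$ from the test functions.

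Put $h=aa'(X)\nabla F$ and $\omega_t=e^\phi/(aa')^2(X_t)$. It suffices to approximate $F$ in the stronger norm given by
$$E[F^2+\|\nabla F\|^2]=\int\Big(e^\phi F^2+\int_0^1\omega_th_t^2\,dt\Big)d\mathbb W.\tag{5.4}$$
The functions $\log\omega_t$ are Lipschitz in $U$, uniformly in $t$. Hence $\sup_t\omega_t^{\pm1}$ has all moments, and $\|h\|\in L^q(\mathbb W)$ for every $q<2$.

Let $\varsigma_n$ be smooth truncations of the identity, with compactly supported derivative and $0\le\varsigma_n'\le1$. For a $C_b^1$ cylinder function $\psi$ of $U$, apply (5.3) to $(\psi e^{-\phi})(\varsigma_n\circ U)$ and let $n\to\infty$. This gives
$$\int\psi\langle h,k\rangle\,d\mathbb W=\int F\Big(\psi\int\dot k\,dU-\partial_k\psi\Big)d\mathbb W.$$
So $h$ is the weak $L^2[0,1]$ gradient of $F$ on Wiener space.

Let $O_s$ be the Ornstein–Uhlenbeck semigroup and $\mathsf D$ the Malliavin derivative [5]. By the usual commutation relation, $O_sF$ has gradient $e^{-s}O_sh$. If $\log\omega$ is Lipschitz, $u$ is a smooth cylinder function and $u_s=O_su$, then
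$$\frac d{ds}\int\omega u_s^2\,d\mathbb W=-2\int\omega\big(|\mathsf Du_s|^2+u_s\,\mathsf Du_s\cdot\mathsf D\log\omega\big)d\mathbb W\le C\int\omega u_s^2\,d\mathbb W.$$
By density, $O_s$ is strongly continuous on $L^2(\omega\mathbb W)$ with norm at most $e^{Cs}$. Thus $O_sF\to F$ in (5.4). By hypercontractivity, $O_s$ maps $L^q(\mathbb W)$ to $L^p(\mathbb W)$ when $p-1=e^{2s}(q-1)$. We may therefore assume $\|h\|\in L^p(\mathbb W)$ for some $p>2$.

Now condition $F$ on the first $n$ Karhunen–Loève coordinates of $U$. Its gradient becomes the corresponding orthogonal projection of the conditional expectation of $h$. Both converge in $L^p(\mathbb W)$, hence in (5.4) by Hölder's inequality. After cutting off and mollifying in finite dimension, we may assume that $F$ is a $C_c^\infty$ function of finitely many coordinates.

Finally, replace $U$ by $\varsigma_n(U)$, which equals $\Theta_n(a(X)^2)$ for some $\Theta_n\in C^1_b(\mathbb R)$. Then replace $a(X)^2$ by its averages over a fine partition of $[0,1]$. The resulting functions belong to $\mathcal C$, and both replacements converge in (5.4) by dominated convergence. ∎

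The next lemma is one half of the convergence of forms. It reads the path off its quadratic variation and adds a small correction depending on $\zeta^N$.

**Lemma 5.5.** *For $F\in\mathcal C$ and $\eta>0$ there are uniformly bounded $F_N$ with $(x,F_N(x))\Rightarrow(X,F(X))$ and $\limsup\mathcal E_N(F_N)\le\mathcal E(F)+\eta$.*

*Proof.* Put $q_N(f)=\sum f(t_i)(x_i-x_{i-1})^2$, which converges to $\langle f,a(X)^2\rangle$. Then
$$\Gamma_Nq_N(f)=\sum f(t_i)\big[2\ell(x_i-x_{i-1})\xi_i+\ell^2\xi_i^2/N\big]\Rightarrow\ell D(2a(X)f),$$
and this sequence is bounded in $L^4$.

For each $X$ choose the best of finitely many members of the countable family in Definition 5.1, with $g=\ell\nabla F$. If the finite set is large enough, this gives a bounded measurable $\chi(X,\zeta)$ with
$$\tfrac12E\Big[\alpha\big(\ell D(\nabla F)+\chi(X,\zeta+v)-\chi(X,\zeta)\big)^2\Big]<\mathcal E(F)+\eta.$$
By (5.1) we may take $\chi$ bounded and continuous. Set
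$$F_N=\Phi\big(q_N(f_1),\dots,q_N(f_r)\big)+N^{-1}\chi(x,\zeta^N).$$
By Lemma 2.3(i) and uniform integrability, $\mathcal E_N(F_N)$ converges to the left side of the preceding inequality. ∎

For the other half we must show that no other correction does better. The constraint we use is that the increments of a function sum to zero around a triangle. Let $(B^1,G^1)$ and $(B^2,G^2)$ be jointly Gaussian copies of $(B,G)$ with correlation $\frac12$, independent of $(X,\zeta)$. Their difference is again a copy of $(B,G)$. Define $v^j$ and $D^j$ accordingly.

**Lemma 5.6.** *Fix $X$. Suppose that $\Gamma(\zeta,B,D)$ satisfies $E_X[\alpha\Gamma^2]<\infty$ and, almost surely,*
$$\Gamma(\zeta,B^2,D^2)-\Gamma(\zeta,B^1,D^1)=\Gamma(\zeta+v^1,B^2-B^1,D^2-D^1).\tag{5.5}$$
*Then $\Gamma=D(g)+\Gamma_0(\zeta,B)$ for some $g\in L^2[0,1]$, and $E_X[\alpha\Gamma^2]\ge M_X(g)$.*

*Proof.* We use three standard facts about Gaussian measures [5]. Cameron–Martin shifts preserve null sets and act continuously in probability. A function invariant under a dense set of shifts is constant. A function that agrees at two $\frac12$-correlated copies is constant, as the Hermite expansion of its arctangent shows.

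For $e\in L^2[0,1]$ put $l_e=\Gamma(\zeta,B,D+e)-\Gamma(\zeta,B,D)$. Shifting both $D^1$ and $D^2$ by $e$ in (5.5) gives $l_e(\zeta,B^1,D^1)=l_e(\zeta,B^2,D^2)$. So $l_e$ depends only on $\zeta$. Shifting $D^2$ alone then gives $l_e(\zeta)=l_e(\zeta+v^1)$.

The law of $v^1$ has full support in $L^2[0,1]$, since $c\,a'(X)$ is continuous and has no zero. Hence $l_e$ is a constant. It is additive and continuous in $e$, so $l_e=\langle g,e\rangle$ for some $g$. The function $\Gamma-D(g)$ is invariant under shifts of $D$, which proves the first assertion.

Regard $\Gamma_0$ as a function of the pair $(\zeta,\zeta+v)$. With $\zeta^0=\zeta$ and $\zeta^j=\zeta+v^j$, equation (5.5) becomes
$$\Gamma_0(\zeta^0,\zeta^2)-\Gamma_0(\zeta^0,\zeta^1)=\Gamma_0(\zeta^1,\zeta^2).\tag{5.6}$$
Expand in an orthonormal eigenbasis of the covariance of $v$. Split each $\zeta^j$ into its first $n$ coordinates $z^j$ and its tail. The triple $(z^0,z^1,z^2)$ has a positive density on $\mathbb R^{3n}$ and is independent of the triple of tails. Let $Q_0$ be the law of the latter, and put
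$$T^j=\sum_{i>n}\big(\zeta_iv^j_i+\tfrac12(v_i^j)^2\big),\qquad Q=\min(1,e^{-T^1},e^{-T^2})\,Q_0 .$$

By the Cameron–Martin formula, $e^{-T^j}Q_0$ is the law of the tails with vertices $0$ and $j$ exchanged. Permutations of the vertices thus permute the three measures whose minimum is $Q$. So $Q$ is exchangeable, and its three edges have the same marginal $Q'$. This marginal is at most $1\wedge e^{-T^1}$ times the law of the tails of $(\zeta^0,\zeta^1)$. The total mass $|Q|$ tends to one as $n\to\infty$.

Let $\bar\Gamma(z^0,z^1)$ be the average of $\Gamma_0$ over the tails under $Q'/|Q|$. Identify $(B,D)$ with $(B^1,D^1)$ and put $\alpha^{[n]}=1\wedge e^{-(\Delta-T^1)}$, which does not depend on the tails. Since $\alpha\ge\alpha^{[n]}(1\wedge e^{-T^1})$, the average exists almost everywhere, and Jensen's inequality gives
$$E_X[\alpha\Gamma^2]\ge|Q|\,E_X\big[\alpha^{[n]}(D(g)+\bar\Gamma(z^0,z^1))^2\big].$$

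Integrating (5.6) against $Q$ shows that $\bar\Gamma$ satisfies the same identity almost everywhere on $\mathbb R^{3n}$. Fixing a typical first vertex gives $\bar\Gamma(z,z')=\chi(z')-\chi(z)$ for a measurable $\chi$. Finally, $E_Xe^{-T^1}=1$, so concavity gives $E_X[\alpha\mid D,z^0,z^1]\le\alpha^{[n]}$. Therefore $E_X[\alpha\Gamma^2]\ge|Q|\,M_X(g)$. Let $n\to\infty$. ∎

**Lemma 5.7.** *Let $F_N$ and $\mathcal E_N(F_N)$ be uniformly bounded. Every subsequence has a further subsequence along which, for some $F$ in the domain of $\mathcal E$ and all bounded continuous $f$,*
$$E[fF_N]\to E[fF],\qquad \liminf EF_N^2\ge EF^2,\qquad\liminf\mathcal E_N(F_N)\ge\mathcal E(F).$$

*Proof.* From $x^0=x$ make two proposals $x^1,x^2$, using vectors $\xi^1,\xi^2$ with correlation $\frac12$. Put
$$S_N^{ij}=S_N(x^i,x^j),\qquad\gamma_N^{ij}=N\big(F_N(x^j)-F_N(x^i)\big).$$
Pass to a subsequence along which $(F_N(x),\gamma_N^{01},\gamma_N^{02},S_N^{01},S_N^{02})$ converges in law, and drop $N$ to denote the limits. Let $F(X)$ be the conditional expectation of the first limit given $X$. The first two assertions follow.

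The pairs $(\gamma^{0j},S^{0j})$, $j=1,2$, have the same law, and by Fatou's lemma
$$E[\alpha(\gamma^{01})^2]\le2\liminf\mathcal E_N(F_N).$$
Since $\alpha>0$ is a function of $S^{01}$, we can define $\Gamma(S^{0j})=E[\gamma^{0j}\mid S^{0j}]$. It satisfies
$$E[\alpha\Gamma^2]\le2\liminf\mathcal E_N(F_N).\tag{5.7}$$

*Step 1: $\Gamma$ satisfies (5.5).* By (2.2), the partial sums of $\epsilon(Z_i(x^1)-Z_i(x^0))(\xi_i^2-\xi_i^1)$ converge to $-\frac12\int_0^\cdot c$. Combine this with Lemma 2.3(i), using $D$ in place of $G$ as the last coordinate. We obtain
$$S^{10}=(X,\zeta+v^1,-B^1,-D^1),\qquad S^{12}=(X,\zeta+v^1,B^2-B^1,D^2-D^1).$$
In particular, $(S^{01},S^{02})$ and $(S^{10},S^{12})$ generate the same $\sigma$-field $\mathcal G$.

The vector $\eta=(2\xi^1-\xi^2)/\sqrt3$ is standard Gaussian and independent of $(x,\xi^2)$. Given $(x,\xi^2)$, the partial sums of $\epsilon(\eta_i,Z_i\eta_i)$ form a Gaussian walk whose covariance converges in probability to that of planar Brownian motion. Their limit is therefore independent of $(\gamma^{02},S^{02})$. Together with $S^{02}$ it generates $\mathcal G$. Hence $E[\gamma^{02}\mid\mathcal G]=\Gamma(S^{02})$, and likewise $E[\gamma^{01}\mid\mathcal G]=\Gamma(S^{01})$.

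The density of $(x^0,x^1,x^2)$ is proportional to
$$\pi_N(x^0)\exp\big(-\tfrac13(|\xi^1|^2+|\xi^2|^2+|\xi^1-\xi^2|^2)\big),$$
and the exponential factor is symmetric in the vertices. Weighting by $e^{-\Delta_N}=\pi_N(x^1)/\pi_N(x^0)$ thus exchanges vertices $0$ and $1$. These weights and their limit have mean one, so they are uniformly integrable.

It follows that under the weight $e^{-\Delta}$, the triple $(\gamma^{12},S^{12},S^{10})$ has the original law of $(\gamma^{02},S^{02},S^{01})$. The weight is positive and $\mathcal G$-measurable, so $E[\gamma^{12}\mid\mathcal G]=\Gamma(S^{12})$. Conditioning the identity $\gamma^{12}=\gamma^{02}-\gamma^{01}$ on $\mathcal G$ gives (5.5).

Lemma 5.6 now provides $g=g(X)$ with
$$\Gamma=D(g)+\Gamma_0(X,\zeta,B),\qquad EM_X(g)\le E[\alpha\Gamma^2].\tag{5.8}$$
The map $g$ is measurable because each $\langle g,e\rangle=l_e$ is.

*Step 2: $g/\ell$ is the weak gradient of $F$.* Fix $k$ and $\theta=\varrho(I)\psi(X)$, and put $\theta_N=\varrho(I_N)\psi(x)$. Define the bounded predictable sequence
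$$u_i=\dot k(t_{i-1})-m'(\Lambda(x_{i-1}))\,k(t_{i-1}),$$
omitting the second term if $x_{i-1}\notin J$. Let $\partial_u=\epsilon\sum u_i\,\partial/\partial Z_i$ and $Y=\partial_ux$. Since $u_i$ does not depend on $Z_i$, Gaussian integration by parts gives
$$E[\theta_N\,\partial_Y\tilde F_N]=E\Big[\tilde F_N\Big(\theta_N\,\epsilon\sum u_iZ_i-\partial_u\theta_N\Big)\Big].\tag{5.9}$$

The increments of $Y$ are
$$y_i=Y_{i-1}(\epsilon a_i'Z_i+\epsilon^2b_i')+\epsilon^2a_iu_i.$$
After localization to compact subsets of $J$, we see that $Y$ converges to the solution of
$$dY=a'Y\,dW+\big(b'Y+a(\dot k-m'(U)k)\big)dt,\qquad Y_0=0.$$
Since $m'\circ\Lambda=b'-a'b/a-aa''/2$, Itô's formula shows that this solution is $k\,a(X)$. Hence $y\cdot\xi\Rightarrow G(k\,aa'(X))$. Both $\|Y\|_\infty$ and $y\cdot\xi$ are bounded in every $L^p$.

By (4.2) and (4.3), the right side of (5.9) tends to $E[F(\theta\delta_k-\partial_k\theta)]$. On the left use (4.1). Lemma 2.3(ii) gives uniform integrability and shows that the term containing $\nabla_\xi w_N$ is $O(\epsilon)$. With $w=(1-\|B\|_\infty)_+$, the limit is
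$$\frac1{\ell\bar w}E\big[\theta\,w\,\Gamma\,G(k\,aa'(X))\big]=\frac1\ell E\big[\theta\,\langle g,k\,aa'(X)\rangle\big].$$
The equality follows from (5.8) by conditioning on $(X,\zeta,B)$. This is (5.3), and the required local square integrability follows from (5.8) and Lemma 5.3.

Lemma 5.4, (5.7) and (5.8) now give $\mathcal E(F)=\frac12EM_X(g)\le\liminf\mathcal E_N(F_N)$. ∎

*Proof of Theorem 5.2.* Let $\mathcal L_N=N^2(1-P_N)$, and let $\mathcal L\ge0$ be the operator associated with $\mathcal E$. For bounded continuous $f$ and $\lambda>0$,
$$E[f(\lambda+\mathcal L_N)^{-1}f]=\max_F\big\{2E[fF]-\lambda EF^2-\mathcal E_N(F)\big\}.$$
The maximizer is bounded by $\|f\|_\infty/\lambda$ and has energy at most $\|f\|_\infty^2/\lambda$. Lemmas 5.5 and 5.7 show that the maximum converges to $E[f(\lambda+\mathcal L)^{-1}f]$.

The spectral measures of $f$ thus have convergent Stieltjes transforms and convergent total masses, so they converge weakly. If $n/N^2\to\tau$, then $(1-s/N^2)^n\to e^{-\tau s}$ locally uniformly. By polarization,
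$$E[f_1P_N^nf_2]\to E[f_1T_\tau f_2]$$
for bounded continuous $f_1,f_2$.

Say that $F_N\to F$ *strongly* if $\|F_N-f\|_{L^2(\pi_N)}\to\|F-f\|_{L^2(\nu)}$ for every bounded continuous $f$. The last display, applied with $n$ and $2n$, shows that $P_N^nf\to T_\tau f$ strongly. Bounded continuous functions are dense in $L^2(\nu)$, and the operators $P_N^n$ are contractions. Strong convergence is therefore preserved by applying $P_N^n$, with $T_\tau$ in the limit, and by multiplying by a bounded continuous function. Iterating proves convergence of the finite-dimensional distributions. ∎

## 6. An Application: Geometric Brownian Motion

Take $a(x)=\sigma x$ with $\sigma>0$, $b(x)=\mu x$ and $x_0=1$, as in the experiment of [12]. By Theorems 3.1 and 4.1, order $N^2$ steps are necessary and sufficient from warm starts. The limiting acceptance rate at the path $X$ is
$$A_X=E_X\operatorname{erfc}\left(\ell\Big(\frac18\int_0^1\frac{\sigma^{-2}+2B_t^2}{X_t^2}\,dt\Big)^{1/2}\right).$$
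Let $X^\tau$ denote the limit process of Theorem 5.2.

**Corollary 6.1.** *For every $f\in L^2[0,1]$,*
$$\lim_{\tau\downarrow0}\frac1\tau E\langle f,X^\tau-X^0\rangle^2=\frac{\ell^2}{\sigma^2}\,E\left[A_X\|f\|^2-(A_X-\kappa_X)\frac{\langle f,1/X\rangle^2}{\|1/X\|^2}\right].$$
*The right side lies between two positive constant multiples of $\|f\|^2$.*

*Proof.* The function $F=\langle f,X\rangle$ has weak gradient $f/\sigma$. Lemma 5.4, applied to smooth truncations, places it in the domain of $\mathcal E$. The left side equals $\lim_{\tau\downarrow0}2\tau^{-1}E[F(1-T_\tau)F]=2\mathcal E(F)$. Apply Lemma 5.3. ∎

A proposal gives the $j$th Fourier mode of the path a variance of order $j^{-2}$ relative to the first. In the limit all modes receive comparable variance, as they would under space-time white noise.

As $\ell\to0$, both $A_X$ and $\kappa_X$ tend to one, by (5.2). The form then corresponds formally to the quasilinear stochastic heat equation
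$$\partial_\tau X=\frac{\ell^2}{2\sigma^4X}\,\partial_t^2\log X+\frac\ell\sigma\,\dot{\mathcal W},$$
up to boundary terms and renormalization, where $\dot{\mathcal W}$ is space-time white noise. This equation is only an interpretation. The limit we have proved is the one defined by the Dirichlet form.

## 7. Conclusion

With state-dependent noise, the path sampler of [12] mixes from warm starts in order $N^2$ steps, and no symmetric proposal on the increments improves this order. For a strictly monotone noise coefficient satisfying (B), its limit is a Langevin dynamics for the volatility path, slowed along the gradient of the probing term. Proposing in the noise variables $Z$ instead gives a product target and restores the time scale $N$ of [16].

The upper bound and the limit theorem concern Gaussian proposals and autonomous scalar equations, and the limit is in the sense of finite-dimensional distributions. We have not identified the limit when $a'$ has zeros, and we have no closed formula for $\kappa_X$.

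## References

[1] C. Andrieu, A. Lee, S. Power, and A. Q. Wang, *Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles*, Ann. Appl. Probab., 34 (2024).

[2] P. H. Baxendale, *Renewal theory and computable convergence rates for geometrically ergodic Markov chains*, Ann. Appl. Probab., 15 (2005), pp. 700–738.

[3] A. Beskos, G. Roberts, and A. Stuart, *Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions*, Ann. Appl. Probab., 19 (2009), pp. 863–898.

[4] A. Beskos, G. Roberts, A. Thiery, and N. Pillai, *Asymptotic analysis of the random walk Metropolis algorithm on ridged densities*, Ann. Appl. Probab., 28 (2018), pp. 2966–3001.

[5] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[6] S. Caracciolo, A. Pelissetto, and A. D. Sokal, *A general limitation on Monte Carlo algorithms of Metropolis type*, Phys. Rev. Lett., 72 (1994), pp. 179–182.

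[7] K. Kamatani, *Rate optimality of random-walk Metropolis algorithm in high-dimension with heavy-tailed target distribution*, arXiv:1406.5392.

[8] K. Kamatani, *Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions*, Stochastic Process. Appl., 130 (2020).

[9] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*, Springer, 1999.

[10] J. Kuntz, M. Ottobre, and A. M. Stuart, *Diffusion limit for the random walk Metropolis algorithm out of stationarity*, Ann. Inst. Henri Poincaré Probab. Stat., 55 (2019), pp. 1599–1648.

[11] T. G. Kurtz and P. Protter, *Weak limit theorems for stochastic integrals and stochastic differential equations*, Ann. Probab., 19 (1991), pp. 1035–1070.

[12] A. G. Mahmutoglu, A. T. Erdogan, and A. Demir, *Random input sampling for complex models using Markov chain Monte Carlo*, arXiv:1211.4706.

[13] J. C. Mattingly, N. S. Pillai, and A. M. Stuart, *Diffusion limits of the random walk Metropolis algorithm in high dimensions*, Ann. Appl. Probab., 22 (2012), pp. 881–930.

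[14] U. Mosco, *Composite media and asymptotic Dirichlet forms*, J. Funct. Anal., 123 (1994), pp. 368–421.

[15] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Lecture Notes in Math. 1206, Springer, 1986.

[16] G. O. Roberts, A. Gelman, and W. R. Gilks, *Weak convergence and optimal scaling of random walk Metropolis algorithms*, Ann. Appl. Probab., 7 (1997), pp. 110–120.

[17] G. O. Roberts and O. Stramer, *On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm*, Biometrika, 88 (2001), pp. 603–621.

[18] J. Yang, G. O. Roberts, and J. S. Rosenthal, *Optimal scaling of random-walk Metropolis algorithms on general target distributions*, Stochastic Process. Appl., 130 (2020), pp. 6094–6132.

[19] G. Zanella, M. Bédard, and W. S. Kendall, *A Dirichlet form approach to MCMC optimal scaling*, Stochastic Process. Appl., 127 (2017); arXiv:1606.01528.
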